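# How many levels does an iterated Wasserstein space need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beiglböck, Pammer and Schrott prove a Brenier theorem on the iterated Wasserstein spaces $\mathcal P_2^N(H)$ over a separable Hilbert space $H$. They reach adapted transport through an isometric embedding that spends one level on each time step. We study how far the number of levels can be lowered. For $d\ge2$, the space $\mathcal P_2^M([0,1]^d)$ embeds isometrically into $\mathcal P_2^N(\ell^2)$ only if $M\le N$. In contrast, every compact subset of $\mathcal P_2^N(H)$ embeds into the ordinary Wasserstein space $\mathcal P_2(\ell^2)$ with distortion arbitrarily close to one. Compactness cannot be replaced by boundedness: a bounded subset of $\mathcal P_2^2(\ell^2)$ has no bi-Lipschitz embedding into $\mathcal P_2(\ell^2)$.

As a consequence, an isometric model of the adapted Wasserstein distance with $T$ time steps needs exactly $T$ levels over $\ell^2$ if the state space has dimension at least two, and exactly $T-1$ levels if it is the real line.

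*Keywords: iterated Wasserstein space, adapted optimal transport, Lions lift, isometric embedding, bi-Lipschitz embedding.*

## 1. Introduction

For a Polish metric space $\mathcal X$, let $\mathcal P_2(\mathcal X)$ be its quadratic Wasserstein space. Put $\mathcal P_2^0(\mathcal X)=\mathcal X$ and $\mathcal P_2^{N+1}(\mathcal X)=\mathcal P_2(\mathcal P_2^N(\mathcal X))$. We write $\mathcal W$ for the distance at every level. Throughout, $H\neq\{0\}$ is a separable real Hilbert space.

Beiglböck, Pammer and Schrott [BPS] extend Brenier's theorem to measures on $\mathcal P_2^N(H)$. The case $N=1$ was obtained independently by Pinzi and Savaré [PS]. To treat general $N$, [BPS] introduces a Lions lift with $N$ time steps. The motivation is that the adapted Wasserstein space of $H$-valued processes with $N$ steps embeds isometrically into $\mathcal P_2^N(H^N)$.

Since $H$ may have infinite dimension, it is not evident that all these levels are needed. For instance, quantile functions embed $\mathcal P_2^{N+1}(\mathbb R)$ into $\mathcal P_2^N(\ell^2)$. Moreover, $\mathcal P_2^N(H)$ is the closure of an increasing union of subsets, each of which embeds isometrically into $\mathcal P_2(\ell^2)$ (Remark 2.1). An isometric embedding of the whole space would turn every transport problem on $\mathcal P_2^N(H)$ into one with $N=1$. Our first result shows that no level can be saved in this way.

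**Theorem 1.1 (Isometric embeddings).** *Let $d\ge2$ and $M,N\ge0$. Then $\mathcal P_2^M([0,1]^d)$ embeds isometrically into $\mathcal P_2^N(H)$ if and only if*
$$M<N,\qquad\text{or}\qquad M=N\ \text{ and }\ d\le\dim H .$$

The embedding is not assumed to respect mixtures or Dirac measures. We show that it is induced by an affine isometry between the adapted Lions lifts. Duality and concentration of measure then allow us to cancel one level on both sides.

### 1.1. Embeddings with distortion

A map $F$ has *distortion at most $D$* if $s\mathcal W(P,Q)\le\mathcal W(FP,FQ)\le Ds\mathcal W(P,Q)$ for some $s>0$ and all $P,Q$. On compact sets, any distortion greater than one makes the hierarchy collapse.

**Theorem 1.2 (One level suffices on compact sets).** *For every $N\geq 1$, every compact $K\subseteq\mathcal P_2^N(H)$ and every $\varepsilon>0$, there is a map $K\to\mathcal P_2(\ell^2)$ with distortion at most $1+\varepsilon$.*

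Thus the infimal distortion of $\mathcal P_2^2([0,1]^2)$ in $\mathcal P_2(\ell^2)$ equals one and is not attained. The remaining level cannot be removed, because $\mathcal P_2([0,1]^3)$ has no bi-Lipschitz embedding into $\ell^2$ [ANN].

Without compactness, even a large distortion is not enough. Let $\mathbb B_+$ be the set of vectors in the closed unit ball of $\ell^2$ with nonnegative coordinates.

**Theorem 1.3 (One level does not suffice on bounded sets).** *There is no bi-Lipschitz embedding of $\mathcal P_2^2(\mathbb B_+)$ into $\mathcal P_2(\ell^2)$.*

By Theorem 1.2, no finite or compact configuration fixed in advance can prove Theorem 1.3. Our configuration is built in rounds, and each round depends on the image of the previous ones under the supposed embedding. We do not know whether $\mathcal P_2^{N+1}(\ell^2)$ has a bi-Lipschitz embedding into $\mathcal P_2^N(\ell^2)$ when $N\ge2$.

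### 1.2. Consequences for the adapted Wasserstein distance

Let $\mathbb A_T(H)=(\mathcal P_2(H^T),\mathcal{AW}_2)$ be the space of laws of processes with $T\ge1$ steps. Here $\mathcal{AW}_2$ is the quadratic transport distance restricted to bicausal couplings.

**Corollary 1.4.**

1. *The least $N$ for which $\mathbb A_T(H)$ embeds isometrically into $\mathcal P_2^N(\ell^2)$ is $T$ if $\dim H\ge2$, and $T-1$ if $\dim H=1$.*
2. *For compact $S\subseteq H$ and $\varepsilon>0$, the laws in $\mathbb A_T(H)$ concentrated on $S^T$ embed into $\mathcal P_2(\ell^2)$ with distortion at most $1+\varepsilon$.*
3. *$\mathbb A_T(\mathbb R)$ has a bi-Lipschitz embedding into $\mathcal P_2(\ell^2)$ if and only if $T\le2$.*

### 1.3. Related literature

Isometries of Wasserstein spaces over Euclidean and Hilbert spaces were determined by Kloeckner [Kl] and by Gehér, Titkos and Virosztek [GTV]. Andoni, Naor and Neiman [ANN] separate $\mathcal P_2(\mathbb R^3)$ from Hilbert space by means of finite configurations.

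The closest earlier work is that of Zolotov [Zo2]. He shows that Euclidean Wasserstein spaces and quotients of Euclidean spaces by finite groups have the same finite subsets, up to arbitrarily small distortion. This yields Theorem 1.2 for finite $K$. General principles for passing from finite to infinite sets concern Banach space targets, and either assume local finiteness [Os] or allow a loss at small scales [BL].

Several of our tools are borrowed.

- Step 2 of Proposition 3.3 adapts the argument of Glasner, Tsirelson and Weiss [GTW] that Lévy groups have no nontrivial spatial actions.
- Section 4 uses smooth versions of the adapted functions of Hoover and Keisler [HK]. It repeatedly corrects the defect of a nearly short map, following Nash [Na].
- Section 5 uses the quotients of Hamming cubes by codes studied by Khot and Naor [KN], and the Markov type of Wasserstein spaces [Ba, Zo1].

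### 1.4. Organization of the paper

Section 2 recalls the adapted Lions lift. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3 and can be read independently. Section 6 treats adapted transport. Three auxiliary facts are proved in the appendix.

## 2. Recap on the adapted Lions lift

Let $L_2^N(H)=L_2([0,1]^N;H)$ and $L_2^0(H)=H$. Let $(\mathcal F_t)_{t=0}^N$ be the coordinate filtration, with $\mathcal F_0$ trivial. For $X\in L_2^N(H)$ and $u\in[0,1]$, write $X(u)=X(u,\cdot)\in L_2^{N-1}(H)$.

The *adapted law* $[X]\in\mathcal P_2^N(H)$ is the law of $u\mapsto[X(u)]$, starting from $[x]=x$ for $x\in H$. In particular,
$$\mathcal W^2([X],[Y])\le\int_0^1\mathcal W^2([X(u)],[Y(u)])\,du.\tag{2.1}$$

Let $\mathcal G$ be the group of measure preserving bijections of $[0,1]^N$ that are adapted and have adapted inverse. We use the following facts from [BPS, Lemma 6.1, Proposition 6.2, Lemma 6.5]. The map $X\mapsto[X]$ is onto. Composition with $T\in\mathcal G$ preserves adapted laws and commutes with each $\mathbb E[\,\cdot\,|\mathcal F_t]$. Finally,
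$$\mathcal W([X],[Y])=\inf_{T\in\mathcal G}\|X-Y\circ T\|.\tag{2.2}$$

Put $|[X]|=\|X\|$ and $\mathrm{MC}([X],R)=\sup\{\langle X,Y\rangle:[Y]=R\}$. By (2.2),
$$\mathcal W^2(P,R)=|P|^2+|R|^2-2\,\mathrm{MC}(P,R).$$
If $\mathrm{MC}(P,\cdot)$ and $\mathrm{MC}(Q,\cdot)$ agree on a dense set, then they agree at $P$ and at $Q$, and so $P=Q$.

Let $E_n^N(H)\subseteq L_2^N(H)$ consist of the functions that are constant on dyadic cubes of side $2^{-n}$. A *swap of order $n$* exchanges, by translation, two sets
$$I_1\times\dots\times I_{t-1}\times I\times[0,1]^{N-t},\qquad I_1\times\dots\times I_{t-1}\times I'\times[0,1]^{N-t},$$
where all intervals are dyadic of length $2^{-n}$. These swaps generate a finite group $\Gamma_n^N\subseteq\mathcal G$. Birkhoff's theorem and induction on $N$ give
$$\mathcal W([x],[y])=\min_{g\in\Gamma_n^N}\|x-y\circ g\|,\qquad x,y\in E_n^N(H).\tag{2.3}$$

**Remark 2.1.** By (2.3), sending $[x]$ to the uniform measure on the $\Gamma_n^N$-orbit of $x$ embeds $[E_n^N(H)]$ isometrically into $\mathcal P_2(E_n^N(H))$, cf. [Zo2].

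We use two further elementary facts. Dilations of $H$ induce dilations of $\mathcal P_2^N(H)$, so embeddings may be rescaled freely. For product measures with finite second moment on a finite or countable Hilbert sum,
$$\mathcal W^2\Big(\bigotimes_k\mu_k,\bigotimes_k\nu_k\Big)=\sum_k\mathcal W^2(\mu_k,\nu_k).\tag{2.4}$$

## 3. Isometric embeddings

In this section $d\ge2$. We write $E_n^M=E_n^M(\mathbb R^d)$, and $\mathcal C_n^M$ for its elements with values in $[-1,1]^d$. The index $n=\infty$ denotes the union over all $n$.

### 3.1. Lifting an embedding

Call $x\in E_n^M$ *generic* if it takes distinct values on distinct dyadic cubes of side $2^{-n}$. For such $x$,
$$\mathcal W([y],[z])=\|y-z\|\qquad\text{for all }y,z\in E_n^M\text{ close to }x.\tag{3.1}$$
Indeed, among the values of $z$, the one nearest to $y(u)$ is $z(u)$.

**Lemma 3.1.** *Let $Z\in L_2^N(H)$ and $P_\pm\in\mathcal P_2^N(H)$ satisfy $\mathcal W(P_\pm,[Z])=r$ and $\mathcal W(P_-,P_+)=2r$. Then there is $V$ with $\|V\|=r$ and $[Z\pm V]=P_\pm$. Moreover, if $[Z_\pm^k]=P_\pm$ and $\|Z_\pm^k-Z\|\to r$, then $Z_\pm^k\to Z\pm V$.*

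*Proof.* Such sequences exist by (2.2). For any choice of them, $\|Z_+^k-Z_-^l\|\ge2r$. The parallelogram law then gives $\|Z_+^k+Z_-^l-2Z\|\to0$ as $k,l\to\infty$. Hence both sequences converge, and their limits are symmetric about $Z$. Varying one sequence at a time shows that the limits do not depend on the choices. ∎

Let $M,N\ge1$, and let $F:\mathcal P_2^M([-1,1]^d)\to\mathcal P_2^N(H)$ be isometric. A *lift* of $F$ on $\mathcal C_n^M$ is an affine isometric map $J:\mathcal C_n^M\to L_2^N(H)$ with $[Jx]=F[x]$.

**Proposition 3.2.** *$F$ has a lift $J$ on $\mathcal C_\infty^M$. For $x,y\in\mathcal C_n^M$, the law of*
$$u\mapsto\big([J(x\circ g)(u)],\,[J(y\circ g)(u)]\big)$$
*does not depend on $g\in\Gamma_n^M$.*

*Proof.* *Existence for finite $n$.* Fix a generic interior point $x_0$ of $\mathcal C_n^M$, and $Z$ with $[Z]=F[x_0]$. For small $v\in E_n^M$, Lemma 3.1 and (3.1) give $Lv$ with
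$$[Z+Lv]=F[x_0+v],\qquad\|Lv\|=\|v\|,\qquad L(-v)=-Lv.$$
By (2.2) and (3.1), $\|Lv\pm Lw\|\ge\|v\pm w\|$ for both signs. Thus $L$ preserves inner products and extends to a linear isometry. Put $Jx=Z+L(x-x_0)$.

Let $x\in\mathcal C_n^M$ be such that $x_t=x_0+t(x-x_0)$ is generic for all $t\in[0,1]$. Let $[0,t_0]$ be the largest initial interval on which $[Jx_t]=F[x_t]$. Then $t_0>0$. Suppose $t_0<1$, and apply Lemma 3.1 at $Jx_{t_0}$ with $P_\pm=F[x_{t_0\pm s}]$ for small $s>0$. The point $Jx_{t_0}-V$ must be $Jx_{t_0-s}$. Therefore $[Jx_{t_0+s}]=F[x_{t_0+s}]$, a contradiction. Hence $[Jx]=F[x]$.

The non-generic points form finitely many subspaces of codimension $d\ge2$. So the points $x$ just considered are dense, and $J$ is a lift by continuity.

*Uniqueness.* Let $J,J'$ be lifts on $\mathcal C_n^M$. Choose $T_k\in\mathcal G$ with $(J'x_0)\circ T_k\to Jx_0$. By Lemma 3.1, $(J'x)\circ T_k\to Jx$ for $x$ near $x_0$. The maps are affine and the dimension is finite, so the convergence is uniform on $\mathcal C_n^M$.

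*Conclusion.* By uniqueness, we can successively choose lifts $J_n$ on $\mathcal C_n^M$ with $\|J_{n+1}x-J_nx\|\le2^{-n}$ on $\mathcal C_n^M$. Their limit $J$ is a lift on $\mathcal C_\infty^M$.

For $g\in\Gamma_n^M$, the map $x\mapsto J(x\circ g)$ is another lift on $\mathcal C_n^M$. By uniqueness, the $H\times H$-valued variables $(Jx,Jy)$ and $(J(x\circ g),J(y\circ g))$ have the same adapted law. This implies the last assertion. ∎

### 3.2. Cancelling one level

**Proposition 3.3.** *Let $M,N\ge0$. If $\mathcal P_2^{M+1}([-1,1]^d)$ embeds isometrically into $\mathcal P_2^{N+1}(H)$, then $\mathcal P_2^M([0,1]^d)$ embeds isometrically into $\mathcal P_2^N(H)$.*

*Proof.* Let $J$ be the lift from Proposition 3.2, and $L$ its linear part. For $w\in E_\infty^M$, define $\hat w\in E_\infty^{M+1}$ by $\hat w(u)=w$ for $u<\frac12$ and $\hat w(u)=-w$ otherwise.

Choosing representatives along a countable Hamel basis, we obtain linear maps $B_u:E_\infty^M\to L_2^N(H)$ such that, for each $w$, we have $B_uw=(L\hat w)(u)$ for a.e. $u$. Put
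$$Z_u(w)=(J0)(u)+B_uw .$$
For $w\in\mathcal C_\infty^M$ this equals $(J\hat w)(u)$ a.e. We show that, for suitable $u$, a multiple of $Z_u$ induces the required embedding.

*Step 1: for a.e. $u$, the map $B_u$ is a multiple of an isometry.* Let $w,w'\in E_n^M$ be small and orthogonal. Let $a$ be a generic interior point of $\mathcal C_n^M$, and put $x_w(u)=a+\hat w(u)$. Then
$$[x_w]=[x_{-w}]=\tfrac12\big(\delta_{[a+w]}+\delta_{[a-w]}\big).$$
By (3.1), all four distances $\mathcal W([a\pm w],[a\pm w'])$ equal $\|w-w'\|$. So for all signs $\sigma,\sigma'$,
$$\mathcal W\big([Jx_w],[Jx_{w'}]\big)=\|w-w'\|=\|Jx_{\sigma w}-Jx_{\sigma'w'}\|.$$

Let $\varphi,\psi$ be integrable Kantorovich potentials for $[Jx_w]$ and $[Jx_{w'}]$, with $\varphi(p)+\psi(q)\le\mathcal W^2(p,q)$ [Vi, Theorem 5.10]. The two sides of
$$\varphi\big([Jx_{\sigma w}(u)]\big)+\psi\big([Jx_{\sigma'w'}(u)]\big)\le\|\sigma B_uw-\sigma'B_uw'\|^2$$
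have the same integral, so they agree a.e. Multiply by $\sigma\sigma'$ and sum over the four choices of signs. The potentials cancel, leaving $\langle B_uw,B_uw'\rangle=0$ a.e. By linearity, the smallness of $w,w'$ is irrelevant.

Apply this to the pairs $(w_i,w_j)$ and $(w_i+w_j,w_i-w_j)$, $i\ne j$, where $(w_i)$ is an orthonormal Hamel basis of $E_\infty^M$. For a.e. $u$ we get
$$\|B_uw\|=c(u)\|w\|\quad\text{for all }w,\qquad\text{where }\int_0^1c^2\,du=1.$$

*Step 2: for a.e. $u$, we have $[Z_u(w\circ g)]=[Z_u(w)]$ for all $n$, $w\in\mathcal C_n^M$ and $g\in\Gamma_n^M$.* We may assume $M\ge1$. Fix $w\in\mathcal C_n^M$, a swap $g$ of order $n$, and $R\in\mathcal P_2^N(H)$. The function $f_u=\mathrm{MC}([Z_u(\cdot)],R)$ is convex and $c(u)|R|$-Lipschitz on $E_\infty^M$.

Divide each of the intervals $I,I'$ exchanged by $g$ into $m=2^k$ equal parts. For $\sigma\in\{\pm1\}^m$, let $g_\sigma\in\Gamma_{n+k}^M$ perform the exchange only on the parts with $\sigma_i=-1$. Then
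$$g\circ g_\sigma=g_{-\sigma},\qquad w\circ g_\sigma=\bar w+\sum_{i=1}^m\sigma_iv_i,$$
where $\bar w=(w+w\circ g)/2$, the $v_i$ have disjoint supports, and $\|v_i\|^2\le d/m$. Hence $h_u(\sigma)=f_u(\bar w+\sum_i\sigma_iv_i)$ is convex on $\mathbb R^m$, with Lipschitz constant at most $\ell=c(u)|R|\sqrt{d/m}$.

Let $\sigma$ be uniform, and let $\sigma^i$ be $\sigma$ with the $i$-th sign flipped. For $p\in\partial h_u(\sigma)$ we have $h_u(\sigma)-h_u(\sigma^i)\le2|p_i|$. The Efron–Stein inequality gives
$$\operatorname{Var}h_u\le\tfrac12\sum_i\mathbb E\big(h_u(\sigma)-h_u(\sigma^i)\big)_+^2\le2\ell^2 .$$
Now apply the invariance in Proposition 3.2 to $\mathrm{id}\times g_\sigma$ and average over $\sigma$:
$$\int_0^1\big(f_u(w)-f_u(w\circ g)\big)^2du=\int_0^1\mathbb E\big(h_u(\sigma)-h_u(-\sigma)\big)^2du\le\frac{8d|R|^2}{m}.$$
Since $m$ is arbitrarily large, the left side vanishes. Let $R$ and $w$ run through countable dense sets and $g$ through all swaps. The claim follows by continuity.

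*Step 3: conclusion.* By Steps 1 and 2 and (2.3), the map $\Phi_u[w]=[Z_u(w)]$ is well defined and $c(u)$-Lipschitz for a.e. $u$.

Suppose $w,w'$ take values in $[0,1]^d$. All inner products of their values are nonnegative, so $\mathcal W([w],[-w'])\ge\mathcal W([w],[w'])$. Consequently $\mathcal W([\hat w],[\hat w'])=\mathcal W([w],[w'])$. By (2.1),
$$\mathcal W^2([w],[w'])=\mathcal W^2([J\hat w],[J\hat w'])\le\int_0^1\mathcal W^2(\Phi_u[w],\Phi_u[w'])\,du\le\mathcal W^2([w],[w'])\int_0^1c^2\,du .$$
Equality holds throughout. So there is $u$ with $c(u)>0$ such that $\Phi_u$ multiplies distances by exactly $c(u)$ for all rational-valued $w,w'$ of this kind. Their adapted laws are dense in $\mathcal P_2^M([0,1]^d)$. Rescale $\Phi_u$ and extend it by continuity. ∎

### 3.3. Proof of Theorem 1.1

Sufficiency is clear for $M=N$. For $M<N$, embed the cube into $\mathcal P_2(\mathbb R)$ by Lemma A.1, and then into $\mathcal P_2^{N-M}(H)$. Now apply $\mathcal P_2^M$.

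For necessity, let $M\ge N$. The size of the cube is irrelevant, so $N$ applications of Proposition 3.3 embed $\mathcal P_2^{M-N}([-1,1]^d)$ into $H$. If $M=N$, this forces $d\le\dim H$.

If $M>N$, we obtain an embedding of $\mathcal P_2([-1,1]^2)$ into $H$. Write $\mu_v=\frac12(\delta_v+\delta_{-v})$. The measures $\mu_{e_1}$ and $\mu_{e_2}$ have the two distinct midpoints $\mu_{(e_1\pm e_2)/2}$, which is impossible in $H$. ∎

## 4. Almost isometric embeddings of compact sets

Fix $N\ge1$ and put $\mathcal Y=\mathcal P_2^N(H)$. Sampling gives maps $\mathcal Y\to\mathcal P_2(\ell^2)$ that nearly preserve distances on a compact set, down to a prescribed scale. A product of such maps over all scales would count the same displacement infinitely often. We avoid this by subtracting, before each new scale, the part of the metric that has already been recorded.

### 4.1. Smooth adapted functions

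Let $\mathcal A$ be the smallest class of maps $L_2^N(H)\to L_\infty([0,1]^N)$ with the following two properties.

- If $k,l\ge0$, $e_i\in H$, $f_j\in\mathcal A$, and $\phi$ is smooth and bounded together with all its derivatives, then $X\mapsto\phi(\langle X,e_1\rangle_H,\dots,\langle X,e_k\rangle_H,f_1(X),\dots,f_l(X))$ belongs to $\mathcal A$.
- If $f\in\mathcal A$ and $0\le t\le N$, then $X\mapsto\mathbb E[f(X)|\mathcal F_t]$ belongs to $\mathcal A$.

Let $\mathcal V$ be the space of finite sums $\sum_if_ie_i$ with $f_i\in\mathcal A$ and $e_i\in H$.

**Lemma 4.1.** *The class $\mathcal A$ is an algebra, and every $f\in\mathcal A$ has the following properties.*

1. *It is uniformly bounded, Lipschitz as a map into $L_2$, and satisfies $f(X\circ T)=f(X)\circ T$ for $T\in\mathcal G$.*
2. *For $V\in\mathcal V$, the map $f\circ(\mathrm{id}+V)$ belongs to $\mathcal A$.*
3. *The function $X\mapsto\mathbb Ef(X)$ is Fréchet differentiable, and its gradient belongs to $\mathcal V$.*

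*Proof.* Assertion (1) follows by induction on the construction of $f$. Uniform boundedness lets us truncate sums and products, so $\mathcal A$ is an algebra. Assertion (2) also follows by induction, since $\langle V,e\rangle_H\in\mathcal A$.

For (3), dominated convergence shows inductively that the directional derivatives $\partial_vf(X)$ exist in $L_2$ and obey the chain rule. We claim that for each $g\in\mathcal A$ there is $V\in\mathcal V$ with
$$\mathbb E[g(X)\,\partial_vf(X)]=\langle V(X),v\rangle .$$
The chain rule preserves this property under the first operation, because the partial derivatives of $\phi$ again define elements of $\mathcal A$. For the second operation, move the conditional expectation onto $g$. Taking $g=1$ gives a Gateaux gradient in $\mathcal V$. It is Lipschitz by (1), and hence is a Fréchet gradient. ∎

By (1) and (2.2), the formulas
$$m([X])=\mathbb Ef(X),\qquad\Psi_V[X]=[X+V(X)]$$
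define Lipschitz maps on $\mathcal Y$. A *cylinder map* is a map $\mathcal Y\to\mathbb R^k$ whose components have the first form. If $m$ is a cylinder map, then so is $m\circ\Psi_V$.

**Definition 4.2.** A function $\kappa:\mathcal Y\times\mathcal Y\to[0,\infty)$ is *locally Euclidean* if for each $P_0\in\mathcal Y$ there is a cylinder map $m$ such that
$$\kappa(P,Q)=|m(P)-m(Q)|^2+o\big(\mathcal W^2(P,Q)\big)\qquad\text{as }P,Q\to P_0 .$$

This property is preserved by finite sums and by composition with $\Psi_V$ in both arguments. It is also preserved by multiplication with $\theta(P)\theta(Q)$, for continuous $\theta\ge0$.

**Lemma 4.3 (Subtraction).** *Let $\kappa\le\mathcal W^2$ be locally Euclidean, and let $P_0\in\mathcal Y$. There is $V\in\mathcal V$ such that*
$$\mathcal W^2(\Psi_VP,\Psi_VQ)=\mathcal W^2(P,Q)-\kappa(P,Q)+o\big(\mathcal W^2(P,Q)\big)\qquad\text{as }P,Q\to P_0 .$$

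*Proof.* Take $m$ from Definition 4.2, and let $D_X$ be the derivative of $X\mapsto m([X])$. By Lemma 4.1, $D_X$ is bounded and Lipschitz in $X$, and the matrix $D_XD_X^*$ is a cylinder map of $[X]$. Let $\Sigma$ be its value at $P_0$. Since $\kappa\le\mathcal W^2$, we have $\Sigma\le I$. The matrix $A=(I+\sqrt{I-\Sigma})^{-1}$ satisfies $2A-A\Sigma A=I$. Define $V\in\mathcal V$ by
$$V(X)=-D_X^*A\big(m([X])-m(P_0)\big).$$

Let $P=[X]$ and $Q=[Y]$ be distinct and within a small distance $r$ of $P_0$. Put $w=\mathcal W(P,Q)$, $v=X-Y$ and $a=m(P)-m(Q)$, so that $a=O(w)$. Then
$$z:=X+V(X)-Y-V(Y)=v-D_X^*Aa+O(r\|v\|).$$
Hence there is a constant $C>1$ such that $\|z\|\ge w$ whenever $\|v\|\ge Cw$.

If $\|v\|\le Cw$, then $D_Xv=a+O(rw)$ and $D_XD_X^*=\Sigma+O(r)$. In this case
$$\|z\|^2=\|v\|^2-\langle(2A-A\Sigma A)a,a\rangle+O(rw^2)=\|v\|^2-|a|^2+O(rw^2).$$
All constants are independent of the representatives $X,Y$. Replace $Y$ by $Y\circ T$ and take the infimum over $T\in\mathcal G$. By (2.2), we obtain $\mathcal W^2(\Psi_VP,\Psi_VQ)=w^2-|a|^2+O(rw^2)$. ∎

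### 4.2. Sampling

For $h>0$, put $\omega_h(t)=2h^2(1-e^{-t^2/2h^2})$. Then $\omega_h(t)\le t^2$, and $\omega_h(t)/t^2\to1$ as $t/h\to0$.

**Lemma 4.4.** *Let $K\subseteq\mathcal Y$ be compact and $h,\beta>0$. There is a $1$-Lipschitz map $S:\mathcal Y\to\mathcal P_2(\ell^2)$ such that:*

1. *each $SP$ is concentrated on the sphere of radius $h$;*
2. *$\mathcal W^2(SP,SQ)$ is locally Euclidean;*
3. *$\mathcal W^2(SP,SQ)\ge\omega_h(\mathcal W(P,Q))-\beta$ for $P,Q\in K$.*

*Proof.* *The sample.* Let $U_{i_1\dots i_t}$, for $1\le t\le N$ and $1\le i_s\le2^n$, be independent and uniform on $[0,1]$. View the array
$$\xi^X_i=X(U_{i_1},U_{i_1i_2},\dots,U_{i_1\dots i_N})$$
as a random element of $E_n^N(H)$. Then $\mathbb E\|\xi^X-\xi^Y\|^2=\|X-Y\|^2$.

We claim that $\mathbb E\,\mathcal W^2([\xi^X],[X])\to0$ as $n\to\infty$. Compare both measures with $2^{-n}\sum_i\delta_{[X(U_i)]}$. Its distance from $[X]$ tends to zero in $L_2$ by the law of large numbers in Wasserstein space. Its expected squared distance from $[\xi^X]$ is at most $\int\mathbb E\,\mathcal W^2([\xi^{X(u)}],[X(u)])\,du$. This tends to zero by induction on $N$, since the integrand is dominated by $4\|X(u)\|^2$.

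Let $\zeta^X$ be obtained by projecting the entries of $\xi^X$ onto $H_n$, where the $H_n$ are increasing finite-dimensional subspaces with dense union. It takes values in $E_n^N(H_n)$, which we identify isometrically with some $\mathbb R^k$.

Each value of the characteristic function of $\zeta^X$ has the form $\mathbb E\prod_i\exp(\mathrm i\langle\xi_i^X,e_i\rangle)$. Put $f_i(X)=\exp(\mathrm i\langle X,e_i\rangle_H)$ for words $i$ of length $N$, and $f_a=\prod_j\mathbb E[f_{aj}|\mathcal F_t]$ for words $a$ of length $t<N$. By independence, the value in question is $f_\emptyset(X)$. It is therefore a cylinder map of $[X]$. In particular, the law of $\zeta^X$ depends only on $P=[X]$.

The functions $P\mapsto(\mathbb E\,\mathcal W^2([\zeta^X],P))^{1/2}$ are $2$-Lipschitz and tend to zero pointwise. Hence they tend to zero uniformly on $K$.

*Smoothing.* Let $\mathbb T=\mathbb R^k/(2\pi R\mathbb Z)^k$ and $\iota(z)=(R\exp(\mathrm iz_j/R))_j\in\mathbb C^k$. The Gaussian kernel is positive definite, so there is a map $\Phi$ from $\mathbb T$ into the sphere of radius $h$ in $\ell^2$ with
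$$|\Phi z-\Phi z'|^2=\omega_h(|\iota z-\iota z'|).$$
For some constant $C$,
$$|\Phi z-\Phi z'|\le d_{\mathbb T}(z,z')\le|\Phi z-\Phi z'|+C|\Phi z-\Phi z'|^2.\tag{4.1}$$

Let $\vartheta$ be an independent $\mathbb T$-valued variable whose density is a strictly positive trigonometric polynomial. Define $S[X]$ as the law of $\Phi(\zeta^X+\vartheta)$. Using the same $U$ and $\vartheta$ for two arguments shows that $S$ is $1$-Lipschitz.

The density of $\zeta^X+\vartheta$ is a strictly positive trigonometric polynomial of bounded degree, and its coefficients are cylinder maps of $[X]$. Lemma A.2 therefore gives (2).

*The lower bound.* Given $\alpha>0$, choose first $n$, then $R$, then $\vartheta$, so that each of the following events has probability at least $1-\alpha$, uniformly for $[X]\in K$:

- $\mathcal W([\zeta^X],[X])\le\alpha$;
- $\zeta^X$ lies in a fixed ball on which $\iota$ changes Euclidean distances by at most $\alpha$;
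- $d_{\mathbb T}(\vartheta,0)\le\alpha$.

For the last event, mix a Fejér kernel with a small uniform part.

Let $[X],[Y]\in K$. Every coupling of $S[X]$ and $S[Y]$ comes from a coupling of $(\zeta^X,\vartheta)$ and $(\zeta^Y,\vartheta')$. Since $\|\zeta^X-\zeta^Y\|\ge\mathcal W([\zeta^X],[\zeta^Y])$, we have
$$|\iota(\zeta^X+\vartheta)-\iota(\zeta^Y+\vartheta')|\ge\mathcal W([X],[Y])-5\alpha$$
with probability at least $1-6\alpha$. The function $\omega_h$ is increasing, bounded and uniformly continuous, so (3) follows for small $\alpha$. ∎

### 4.3. Correcting one range of scales

In the next statement, the upper end $r$ of the range is dictated by the data, while the lower end $\delta$ is free. We abbreviate $\mathcal W=\mathcal W(P,Q)$.

**Proposition 4.5.** *Let $K\subseteq\mathcal Y$ be compact, $c\in[1,2]$ and $\eta\in(0,1)$. Let $\kappa\le c\mathcal W^2$ be locally Euclidean. There is $r>0$ with the following property. For every $\delta>0$ there are a locally Euclidean $\kappa'$ and a map $G$ from $\mathcal Y$ to the probability measures on the ball of radius $\eta$ in $\ell^2$, such that*

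*(a) $\kappa'\le\mathcal W^2(GP,GQ)\le\kappa'+\eta\mathcal W^2$ on $\mathcal Y\times\mathcal Y$;*

*(b) $\kappa+\kappa'\le(c+\eta)\mathcal W^2$ on $\mathcal Y\times\mathcal Y$;*

*(c) $\kappa+\kappa'\ge(c-\eta)\mathcal W^2$ if $P,Q\in K$ and $\delta\le\mathcal W\le r$.*

*Proof.* Put $\Delta=c\mathcal W^2-\kappa$, so that $0\le\Delta\le2\mathcal W^2$. Apply Lemma 4.3 to $\kappa/c$. We obtain finitely many open sets $O_j$ covering $K$, and maps $\Psi_j=\Psi_{V_j}$, such that
$$\big|c\,\mathcal W^2(\Psi_jP,\Psi_jQ)-\Delta\big|\le\tfrac\eta4\mathcal W^2,\qquad P,Q\in O_j.\tag{4.2}$$
In particular, $\Psi_j$ is $2$-Lipschitz on $O_j$.

Choose Lipschitz functions $\theta_j\ge0$ vanishing outside $O_j$, with $\sum_j\theta_j^2\le1$ on $\mathcal Y$ and equality on $K$. Let $\ell$ be the Lipschitz constant of the vector $(\theta_j)_j$. Choose $h>0$ with $2h^2\le\eta^2$ and $2h^2\ell^2\le\eta$. Then choose $r>0$ such that $\ell^2r^2\le\eta/4$ and $\omega_h(t)\ge(1-\eta/32)t^2$ for $t\le2r$.

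Given $\delta$, take $S$ from Lemma 4.4 for the compact set $\bigcup_j\Psi_j(K)$, with $\beta=\eta\delta^2/8$. Let $GP$ be the product over $j$ of the measures $S\Psi_jP$, each dilated by the factor $\sqrt c\,\theta_j(P)$. Put
$$\kappa'(P,Q)=c\sum_j\theta_j(P)\theta_j(Q)\,\mathcal W^2(S\Psi_jP,S\Psi_jQ).$$
This function is locally Euclidean, and $GP$ is concentrated on the ball of radius $\sqrt c\,h\le\eta$.

If $|z|=|z'|=h$, then $|\theta z-\theta'z'|^2=h^2(\theta-\theta')^2+\theta\theta'|z-z'|^2$. Together with (2.4), this gives
$$\mathcal W^2(GP,GQ)=\kappa'+ch^2\sum_j\big(\theta_j(P)-\theta_j(Q)\big)^2,$$
and (a) follows.

Only indices $j$ with $P,Q\in O_j$ contribute to $\kappa'$. Their total weight $s=\sum_j\theta_j(P)\theta_j(Q)$ is at most one. Since $S$ is $1$-Lipschitz, (4.2) gives (b).

In the situation of (c), we have $s\ge1-\ell^2r^2/2\ge1-\eta/8$. Each contributing index satisfies
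$$c\,\mathcal W^2(S\Psi_jP,S\Psi_jQ)\ge c\,\mathcal W^2(\Psi_jP,\Psi_jQ)-\tfrac\eta2\mathcal W^2\ge\Delta-\tfrac{3\eta}4\mathcal W^2 .$$
Hence $\kappa'\ge s\Delta-\frac{3\eta}4\mathcal W^2\ge\Delta-\eta\mathcal W^2$. ∎

### 4.4. Proof of Theorem 1.2

Iterating Proposition 4.5 leaves gaps between consecutive ranges of scales. We run $L$ iterations side by side and arrange that their gaps are disjoint.

Assume $\operatorname{diam}K>0$, and fix $L\ge2$ and $\eta\in(0,1)$. Put $\eta_k=2^{-k}\eta$ and $c_k=1+\eta_1+\dots+\eta_k$. Set $\kappa_k=0$ for $k\le0$, and $r_1=\dots=r_L=\operatorname{diam}K$.

At step $k\ge1$ we construct $G_k$ and a locally Euclidean $\kappa_k'$ satisfying (a) with $\eta_k$. We require that $\kappa_k=\kappa_{k-L}+\kappa_k'$ satisfies $\kappa_k\le c_k\mathcal W^2$ everywhere, and
$$\kappa_k\ge(1-\eta)\mathcal W^2\qquad\text{if }P,Q\in K\text{ and }r_{k+L-1}\le\mathcal W\le r_k.\tag{4.3}$$
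At the end of step $k$, we let $r_{k+L}\in(0,r_{k+L-1}/2]$ be a radius given by Proposition 4.5 for $(\kappa_k,c_{k+L-1},\eta_{k+L})$. Thus $r_{k+L-1}$ is known when step $k$ begins.

For $k\le L$, take $G_k$ from Lemma 4.4 with $h$ large and $\beta$ small, and put $\kappa_k'=\mathcal W^2(G_kP,G_kQ)$. For $k>L$, apply Proposition 4.5 to $(\kappa_{k-L},c_{k-1},\eta_k)$ with $\delta=r_{k+L-1}$.

The radii of the supports are square summable, so $FP=\bigotimes_kG_kP$ belongs to $\mathcal P_2(\ell^2)$. Summing over each residue class modulo $L$ gives
$$\mathcal W^2(FP,FQ)\le\big(L(1+\eta)+\eta\big)\mathcal W^2 .$$

For distinct $P,Q\in K$, choose $j\ge L$ with $r_{j+1}<\mathcal W\le r_j$. Then (4.3) applies to $k=j-L+2,\dots,j$, and these indices lie in distinct residue classes. Therefore
$$\mathcal W^2(FP,FQ)\ge(L-1)(1-\eta)\mathcal W^2 .$$
It remains to take $L$ large and $\eta$ small. ∎

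## 5. Failure of bi-Lipschitz embeddings on bounded sets

In this section, $\|\cdot\|_2$ denotes the root mean square of a random variable. We use that $\mathcal P_2(\ell^2)$ has Markov type $2$ with constant one [Ba], [Zo1, Theorem 1]. This means that for every stationary reversible chain $(s_t)$ on a finite set, and every map $f$ from that set to $\mathcal P_2(\ell^2)$,
$$\mathbb E\,\mathcal W^2(f(s_0),f(s_t))\le t\,\mathbb E\,\mathcal W^2(f(s_0),f(s_1)).\tag{5.1}$$

### 5.1. Measures indexed by an expander

Consider a family of measures that changes little along the steps of a rapidly mixing chain. The next lemma shows that the family can only be spread out if it remains so after a compact component has been removed.

**Lemma 5.1.** *Let $K\subseteq\ell^2$ be compact and $\pi:\ell^2\to K$ Borel. There is $\lambda>0$ with the following property. Let $\mathsf M$ be a symmetric Markov matrix on a finite set, with $L_2$-norm at most $\lambda$ on functions of mean zero. Let $y,\tilde y$ be independent and uniform, and let $y'$ be one $\mathsf M$-step from $y$. Then for every family $(\mu_y)$ in $\mathcal P_2(\ell^2)$ and every $\nu\in\mathcal P_2(\ell^2)$,*
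$$\|\mathcal W(\mu_y,\mu_{\tilde y})\|_2\le2\,\|\mathcal W((\mathrm{id}-\pi)_\#\mu_y,\nu)\|_2+2\,\|\mathcal W(\mu_y,\mu_{y'})\|_2+2 .$$

*Proof.* Choose a finite set $\mathcal N\subseteq K$ and a Borel map $\pi':\ell^2\to\mathcal N$ with $|\pi-\pi'|\le\frac12$. Choose $\lambda$ with $(\operatorname{diam}K)^2|\mathcal N|\lambda\le\frac14$.

For a Markov kernel $f=(f_b(\xi))_{b\in\mathcal N}$ from $\ell^2$ to $\mathcal N$, let $\gamma(f)$ be the law of $\xi+b$, where $\xi\sim\nu$ and $b\sim f(\xi)$. The map $\gamma$ is affine. Coupling with the same $\xi$ gives
$$\mathcal W^2(\gamma(f),\gamma(f'))\le(\operatorname{diam}K)^2\sum_b\int|f_b-f_b'|\,d\nu.\tag{5.2}$$

For each $y$, couple $Z\sim\mu_y$ with $\xi\sim\nu$ so that $(Z-\pi Z,\xi)$ is optimal. Let $f^y$ be the conditional law of $\pi'Z$ given $\xi$. With $a_y=\mathcal W((\mathrm{id}-\pi)_\#\mu_y,\nu)$, we have $\mathcal W(\mu_y,\gamma(f^y))\le a_y+\frac12$.

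Put $g^{y'}=\sum_y\mathsf M(y',y)f^y$. Since $\mathcal W^2$ is convex under mixtures,
$$\|\mathcal W(\mu_{y'},\gamma(g^{y'}))\|_2\le\|\mathcal W(\mu_{y'},\gamma(f^y))\|_2\le\|\mathcal W(\mu_{y'},\mu_y)\|_2+\|a_y\|_2+\tfrac12 .$$

Let $\bar f=\mathbb Ef^y$. For each $b$ and $\xi$, the spectral assumption gives $\mathbb E|g_b^{y'}(\xi)-\bar f_b(\xi)|\le\lambda$. By (5.2), $\|\mathcal W(\gamma(g^{y'}),\gamma(\bar f))\|_2\le\frac12$. Since $y'$ is uniform, the triangle inequality through $\gamma(\bar f)$ finishes the proof. ∎

### 5.2. Proof of Theorem 1.3

Suppose there is an embedding with distortion $D\ge1$. We split the target into $L$ layers and show that the same unit steps in the source must, on average, move every layer by a fixed amount.

Fix integers $L>256D^2$ and $b\ge80D$. Put
$$R_k=b^{L+1-k}\quad(1\le k\le L+1),\qquad m=R_1^2,\qquad\tau=\frac1{4mD^2}.$$
After rescaling, we have a map $F:\mathcal P_2^2(\sqrt{3m}\,\mathbb B_+)\to\mathcal P_2(\ell^2)$ with
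$$\mathcal W(P,Q)\le\mathcal W(FP,FQ)\le D\,\mathcal W(P,Q).$$

*Step 1: the configuration.* Let $e_{k,i}$ $(k\le L,\ i\in\mathbb N)$ and $e'_{j,\chi}$ $(j\le m,\ \chi\in\mathbb F_2^L)$ be distinct standard basis vectors of $\ell^2$. Integers $n_k$ and subspaces $\mathsf C_k\subseteq\mathbb F_2^{n_k}$ will be chosen in Step 2.

Let $s\in\{0,1\}^m$, and let $y=(y_k^j)_{j\le m,\,k\le L}$ with $y_k^j\in\mathbb F_2^{n_k}$. Define $p(s,y)$ as the law of
$$\sum_{k=1}^LR_k\,e_{k,i_k}+\sum_{j=1}^ms_j\,e'_{j,(y_1^j(i_1),\dots,y_L^j(i_L))},\tag{5.3}$$
where the $i_k$ are independent and uniform in $\{1,\dots,n_k\}$. Define $P(s,y)$ as the law of $p(s,y+g)$, where the $g_k^j$ are independent and uniform in $\mathsf C_k$. Then $P(s,y)$ lies in the domain of $F$, and it depends on $y_k^j$ only modulo $\mathsf C_k$.

Delete from (5.3) the terms $R_le_{l,i_l}$ with $l>k$. The resulting vectors lie in a finite set $A_k\subseteq\sqrt{3m}\,\mathbb B_+$ that is determined by $n_1,\dots,n_k$. Hence $P(s,y)$ is within distance $2R_{k+1}$ of the compact set $\mathcal P_2^2(A_k)$.

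*Step 2: the successive choices.* We choose increasing boxes $K_k=[-a_k,a_k]^{a_k}\times\{0\}\subseteq\ell^2$, starting with $K_0=\{0\}$. Let $\pi_k$ be the coordinatewise truncation onto $K_k$.

Given $K_{k-1}$, take $\lambda$ from Lemma 5.1 for $\pi_{k-1}$, and choose $r$ with $(1-2\tau)^r\le\lambda$. Take $n_k$ and $\mathsf C_k$ from Lemma A.3 for this $r$. Then choose the integer $a_k$ so large that
$$\|\mathrm{id}-\pi_k\|_{L_2(FQ)}\le1\qquad\text{for all }Q\in\mathcal P_2^2(A_k).$$
This is possible by compactness, because $\mu\mapsto\|\mathrm{id}-\pi_k\|_{L_2(\mu)}$ is $1$-Lipschitz and tends to zero pointwise as $a_k\to\infty$. Whatever the later choices are, it follows that
$$\|\mathrm{id}-\pi_k\|_{L_2(FP(s,y))}\le1+2DR_{k+1}.\tag{5.4}$$

*Step 3: the total energy.* Put $F_k(s,y)=(\pi_k-\pi_{k-1})_\#FP(s,y)$. In each coordinate, the maps $\pi_k-\pi_{k-1}$ are nondecreasing and their sum is $1$-Lipschitz. Therefore
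$$\sum_k|(\pi_k-\pi_{k-1})z-(\pi_k-\pi_{k-1})z'|^2\le|z-z'|^2 .$$

Let $s$ and $y$ be independent and uniform, and let $s^*$ be $s$ with a uniformly chosen coordinate flipped. Put
$$\mathcal E_k=\mathbb E\,\mathcal W^2(F_k(s,y),F_k(s^*,y)).$$
Since $\mathcal W(P(s,y),P(s^*,y))\le1$, we obtain
$$\sum_{k=1}^L\mathcal E_k\le D^2.\tag{5.5}$$

*Step 4: the energy of one layer.* Fix $k\le L$ and put $t=R_k^2\le m$. Let $s'$ arise from $s$ by $t$ independent flips, and let $I=\{j:s_j=1,\ s_j'=0\}$. Then
$$|I|\le t,\qquad\mathbb E|I|=\tfrac m4\big(1-(1-\tfrac2m)^t\big)\ge\tfrac t8 .$$
Let $\tilde y$ arise from $y$ by resampling $(y_k^j)_{j\in I}$ independently.

We first bound the distance from $P(s,y)$ to $P(s,\tilde y)$ from below. Compare a vector (5.3) for $y+g$, with indices $i$, to one for $\tilde y+\tilde g$, with indices $\tilde i$. Their squared distance is at least
$$2\,\#\{j\in I:(y+g)_k^j(i_k)\ne(\tilde y+\tilde g)_k^j(i_k)\}.$$
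If $i_k=\tilde i_k$, this comes from the second sum in (5.3). Otherwise the first sum already contributes $2R_k^2\ge2|I|$. With $\operatorname{dist}$ denoting Hamming distance, it follows that
$$\mathcal W^2(P(s,y),P(s,\tilde y))\ge\frac2{n_k}\sum_{j\in I}\operatorname{dist}(y_k^j-\tilde y_k^j,\mathsf C_k).$$
By Lemma A.3, the right side has expectation at least $\mathbb E|I|/2\ge t/16$. Hence
$$\|\mathcal W(FP(s,y),FP(s,\tilde y))\|_2\ge R_k/4.\tag{5.6}$$

For an upper bound, condition on $s$, on $s'$, and on all of $y$ except $(y_k^j)_{j\in I}$. The measures $\mu_y=FP(s,y)$ are then indexed by $(\mathbb F_2^{n_k}/\mathsf C_k)^I$. The measure $\nu=F_k(s',y)$ is constant, because $s_j'=0$ for $j\in I$.

Let $\mathsf M$ flip each of the remaining bits independently with probability $\tau$. Its eigenfunctions are the characters indexed by $(\mathsf C_k^\perp)^I$, and a character of weight $q$ has eigenvalue $(1-2\tau)^q$. So $\mathsf M$ satisfies the spectral assumption of Lemma 5.1 for $\pi_{k-1}$.

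Coupling with the same $g$ and $i$ gives $\|\mathcal W(\mu_y,\mu_{y'})\|_2\le D\sqrt{2m\tau}\le1$. By (5.4), the measure $(\mathrm{id}-\pi_{k-1})_\#\mu_y$ is within distance $1+2DR_{k+1}$ of $F_k(s,y)$.

Apply Lemma 5.1, remove the conditioning by Minkowski's inequality, and then use (5.1):
$$\begin{aligned}\|\mathcal W(FP(s,y),FP(s,\tilde y))\|_2&\le2\,\|\mathcal W(F_k(s,y),F_k(s',y))\|_2+6+4DR_{k+1}\\&\le2R_k\sqrt{\mathcal E_k}+R_k/8 .\end{aligned}$$
Together with (5.6), this gives $\mathcal E_k\ge1/256$ for every $k\le L$. Since $L>256D^2$, this contradicts (5.5). ∎

## 6. Application to adapted transport

Put $\mathcal Z_T=H$ and $\mathcal Z_t=H\times\mathcal P_2(\mathcal Z_{t+1})$, with the $\ell^2$ product metric. The completion of $\mathbb A_T(H)$ is isometric to $\mathcal P_2(\mathcal Z_1)$ [BBP]. Taking the adapted law of the whole path embeds this space isometrically into $\mathcal P_2^T(H^T)$ [BPS, Theorem 9.1 and Proposition 9.2].

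*Proof of Corollary 1.4.* Laws on $S^T$ are mapped into the compact set $\mathcal P_2^T(S^T)$. So (2) follows from Theorem 1.2.

The embedding just recalled shows that $T$ levels always suffice. Now let $H=\mathbb R$. Quantile functions embed $\mathcal P_2(\mathbb R)$ into $\ell^2$, which settles $T=1$. For $T\ge2$ they embed $\mathcal Z_{T-1}$ into $\ell^2$. Hence $\mathbb A_T(\mathbb R)$ embeds into the completion of $\mathbb A_{T-1}(\ell^2)$, and so into $\mathcal P_2^{T-1}(\ell^2)$. This proves the upper bounds in (1) and the positive part of (3).

For the lower bounds, note that isometric and bi-Lipschitz embeddings extend to the completion. Setting the first $t-1$ states equal to zero shows that $\mathcal P_2(\mathcal Z_1)$ contains $\mathcal P_2^t(\mathcal Z_t)$ isometrically.

If $\dim H\ge2$, take $t=T$ and apply Theorem 1.1. If $H=\mathbb R$ and $T\ge2$, take $t=T-1$. By Lemma A.1, the completion then contains $\mathcal P_2^{T-1}(\mathbb B_+)$. As $\mathbb B_+$ contains a square, Theorem 1.1 shows that $T-1$ levels are necessary. For $T\ge3$, the completion contains $\mathcal P_2^2(\mathbb B_+)$, and Theorem 1.3 completes the proof of (3). ∎

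## Appendix A. Auxiliary results

**Lemma A.1.** *The set $\mathbb B_+$ embeds isometrically into $\mathcal P_2(\mathbb R)$. By scaling, so does every finite-dimensional cube.*

*Proof.* Choose $p_i>0$ with $\sum_{i\ge1}p_i=1$ and $\sqrt{p_{i+1}}\le2^{-i-2}\sqrt{p_i}$. Send $x$ to $\sum_ip_i\,\delta_{(2^{-i}+x_i)/\sqrt{p_i}}$. The positions of the atoms increase with $i$. So the monotone coupling matches equal indices, and its cost is $\sum_i(x_i-x_i')^2$. ∎

The next lemma is a form of the familiar linearization of the Wasserstein distance, cf. [OV].

**Lemma A.2.** *Let $\mathbb T$ be a flat torus, and let $\Phi:\mathbb T\to\ell^2$ satisfy (4.1). Let $\rho_0$ be a smooth positive probability density, and let $\mathcal T$ be a finite-dimensional space of smooth functions with integral zero. There is a Euclidean norm $|\cdot|_*$ on $\mathcal T$ such that*
$$\mathcal W(\Phi_\#\rho,\Phi_\#\rho')=(1+o(1))\,|\rho'-\rho|_*\qquad\text{as }\rho,\rho'\to\rho_0\text{ in }\rho_0+\mathcal T.$$

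*Proof.* For $s\in\mathcal T$, let $p$ be the solution of $-\operatorname{div}(\rho_0\nabla p)=s$ with mean zero. Put $|s|_*^2=\int|\nabla p|^2\rho_0=\int ps$. Since $\mathcal T$ has finite dimension, $\|p\|_{C^2}\le C|s|_*$.

Take $s=\rho'-\rho$, and let $w=\mathcal W(\Phi_\#\rho,\Phi_\#\rho')$. The flow of the vector field $\rho_0\nabla p/(\rho+ts)$, $t\in[0,1]$, transports $\rho$ to $\rho'$. As $\Phi$ is $1$-Lipschitz,
$$w^2\le\int_0^1\!\!\int\frac{\rho_0^2|\nabla p|^2}{\rho+ts}\,dz\,dt=(1+o(1))|s|_*^2 .$$

Conversely, Taylor's formula and (4.1) give
$$p(z')-p(z)\le|\nabla p(z)|\,|\Phi z-\Phi z'|+C|s|_*|\Phi z-\Phi z'|^2 .$$
Integrating against a coupling of $\rho$ and $\rho'$ that realizes $w$ yields $|s|_*^2\le(1+o(1))|s|_*w+C|s|_*w^2$. Since $w\to0$, the claim follows. ∎

**Lemma A.3.** *For every $r\in\mathbb N$ there are $n$ and a subspace $\mathsf C\subseteq\mathbb F_2^n$ with the following properties. Every nonzero vector of $\mathsf C^\perp$ has weight at least $r$, and a uniform $y\in\mathbb F_2^n$ satisfies $\mathbb E\operatorname{dist}(y,\mathsf C)\ge n/4$.*

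*Proof.* Let $\mathsf C$ be spanned by $q=\lceil\sqrt n\,\rceil$ independent uniform vectors. A given nonzero vector lies in $\mathsf C^\perp$ with probability $2^{-q}$. At most $(n+1)^r$ vectors have weight less than $r$. So for large $n$, the first property holds with positive probability.

For every such $\mathsf C$, Hoeffding's inequality gives $\mathbb P(\operatorname{dist}(y,\mathsf C)\le n/3)\le2^qe^{-n/18}$. This is at most $1/4$ for large $n$, which gives the second property. ∎
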